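# A Dimension-Free Bound on the Coverage of Least Squares Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carè, Garatti and Campi proved that suitably enlarged empirical costs of a least squares fit cover the cost of a new observation with known probability, on average over the data. They left open what holds for the data set at hand. We divide each residual by $1-h-\kappa\sqrt h$, where $h$ is its leverage and $\kappa>0$ is fixed, and we assign the value $+\infty$ when the divisor is not positive. For $N$ independent and identically distributed observations, with no other assumption and in every dimension, the $i$th smallest squared value has coverage at least $i/N-C_\kappa\ln(4/\delta)/\sqrt N$ with probability at least $1-\delta$. For $\kappa\ge1$, its mean coverage is also at least $i/(N+1)$. Among inflation factors that are fixed nondecreasing functions of the leverage, a margin of order $\sqrt h$ is necessary for this rate. The coverage of the original statistics can fall short by order $N^{-1/3}$.

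**Keywords:** coverage, distribution-free inference, least squares, leverage, order statistics

## 1. Introduction

Let $D^N=\{(X_1,Y_1),\dots,(X_N,Y_N)\}$ be an independent and identically distributed (i.i.d.) sample from an unknown distribution $F$ on $\mathbb R^{n\times d}\times\mathbb R^n$. Let $\hat\beta_N$ minimize $\sum_j\|Y_j-X_j\beta\|^2$, with ties resolved by any measurable rule. The *cost* of a further independent pair $(X,Y)\sim F$ and the *empirical costs* are
$$\mathbf q=\|Y-X\hat\beta_N\|^2,\qquad \mathbf q_j=\|Y_j-X_j\hat\beta_N\|^2,\quad j=1,\dots,N.$$
We want thresholds, computed from $D^N$, below which $\mathbf q$ falls with a guaranteed probability.

EXAMPLE 1 (REPEATED USE OF ONE FIT). *A demand model is fitted once and then applied to many customers. Its user wants a bound on the squared error that holds for 90% of them. A guarantee of 90% on average over data sets does not provide this, since it allows one data set in ten to give a bound that holds for nobody.* ⋆

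### 1.1. Goal of this paper: from mean coverage to coverage

We use the terminology of Carè, Garatti and Campi (2017), abbreviated CGC.

DEFINITION 1. *The* coverage *of a statistic $\mathbf c$ is the random variable $\mathcal C(\mathbf c)=\mathbb P\{\mathbf q\le\mathbf c\mid D^N\}$. Its* mean coverage *is $\mathbb E[\mathcal C(\mathbf c)]=\mathbb P\{\mathbf q\le \mathbf c\}$.* ⋆

Put $K_j=X_j^TX_j$, $S=\sum_jK_j$ and $r_j=Y_j-X_j\hat\beta_N$. The statistics of CGC can be written as
$$\bar{\mathbf q}_j=\begin{cases}\mathbf q_j+6\,r_j^TX_j(S-K_j)^{-1}X_j^Tr_j,&\text{if }K_j\prec\frac16(S-K_j),\\+\infty,&\text{otherwise.}\end{cases}$$
The main theorem of CGC states that, for every $F$,
$$\mathbb P\{\mathbf q\le\bar{\mathbf q}_{(i)}\}\ge\frac i{N+1},\qquad i=1,\dots,N,\tag{1}$$
where the subscript $(i)$ denotes the $i$th smallest value.

Relation (1) concerns only the mean of the coverage. CGC leave its fluctuations open, and they explain that this gap prevents a rigorous use of their statistics in model order selection. Our goal is a lower bound on the coverage itself that holds with high probability, for all $F$, $n$ and $d$.

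### 1.2. Main results of this paper

We introduce statistics $\mathbf q_j^\kappa$ that are computed in closed form from the residuals and leverages of a single fit. Theorem 1 shows that the coverage of $\mathbf q^\kappa_{(i)}$ falls short of $i/N$ by at most a quantity of order $1/\sqrt N$, with an exponential tail. The constants depend only on $\kappa$. For $\kappa\ge1$, these statistics also satisfy (1).

For scalar $Y$, the result transfers to the statistics of CGC once they are multiplied by a factor slightly above one (Corollary 2). Some enlargement is needed for the rate $1/\sqrt N$: Theorem 2 shows that the unmodified statistics do not attain it, and it identifies the nondecreasing functions of the leverage that do.

Finally, in Gaussian regression with $d/N\to\rho\in(0,1)$, the new statistics with $\kappa\to0$ recover the exact quantiles of the cost. Those of CGC do not (Proposition 2).

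### 1.3. Other related literature

In conformal prediction, the coverage of Definition 1 is called training-conditional. It can be controlled by reserving part of the data for calibration (Vovk, 2012), but the estimate being assessed is then not $\hat\beta_N$. For scalar $Y$, uniform convergence (Vapnik and Chervonenkis, 1971) controls the coverage of $\mathbf q_{(i)}$ up to an error of order $\sqrt{d/N}$, which does not vanish when $d$ is proportional to $N$. Bian and Barber (2023) showed that, for general algorithms, full conformal prediction and the jackknife+ have no assumption-free training-conditional guarantee.

The closest positive results assume algorithmic stability (Steinberger and Leeb, 2023; Amann et al., 2023; Liang and Barber, 2023; Pournaderi and Xiang, 2024). For example, the bounds of Liang and Barber contain the cube root of the expected change in a prediction when observations are added. That expectation depends on $F$, and for least squares it can be infinite. Gibbs and Candès (2025) obtain asymptotic results for full conformal prediction in high-dimensional linear models. Fadnavis (2026) uses leverages as weights in split conformal prediction. We know of no earlier bound of order $1/\sqrt N$ for the full-sample least squares fit that is free of both the distribution and the dimension.

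Our proofs borrow several ideas:

- The bound on the mean coverage counts pairwise comparisons, as in Barber et al. (2021).
- Lemma 2 is a form of the on-line validity argument of Vovk et al. (2005). Controlling a coverage through several further observations also appears in Campi and Garatti (2008) and Liang and Barber (2023).
- Least squares is followed along a random sequence of removals by Dereziński and Warmuth (2018), for another purpose.
- Majority votes, which underlie our lower bound, are a classical test case for leave-one-out estimates (Devroye and Wagner, 1979).

The step specific to this paper is to remove only observations that are well covered. For these, the least squares identities provide the stability that is elsewhere assumed.

### 1.4. Structure of the paper

Section 2 states and discusses the results. Section 3 presents two examples that can be analyzed explicitly. The proofs are in the appendices.

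### 1.5. Notation

For a matrix $M$, we write $M^\dagger$ for the Moore–Penrose inverse, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. The symbols $\prec$ and $\preceq$ refer to the positive semidefinite order.

## 2. Statistics with Distribution-Free Coverage

The *leverage* of observation $j$ is
$$h_j=\operatorname{tr}(X_jS^\dagger X_j^T).$$
The leverages sum to the rank of $S$. For $n=1$ they are the diagonal entries of the hat matrix. Fix $\kappa>0$ before seeing the data, and define
$$\mathbf q_j^\kappa=\begin{cases}\dfrac{\mathbf q_j}{\big(1-h_j-\kappa\sqrt{h_j}\big)^2},&\text{if }h_j+\kappa\sqrt{h_j}<1,\\[2mm]+\infty,&\text{otherwise.}\end{cases}\tag{2}$$

THEOREM 1 (**distribution-free coverage**). *For all $N,n,d$, every distribution $F$, every $\kappa>0$ and every $i\in\{1,\dots,N\}$, the following hold.*

*(i) With $\nu=\lceil\kappa^{-2}\rceil-1$,*
$$\mathbb P\{\mathbf q\le\mathbf q^\kappa_{(i)}\}\ge\frac i{N+1}-\sqrt{\frac{2\nu}{N+1}}.\tag{3}$$
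*In particular, the mean coverage is at least $i/(N+1)$ when $\kappa\ge1$.*

*(ii) For every $\epsilon>0$,*
$$\mathbb P\Big\{\mathcal C(\mathbf q^\kappa_{(i)})<\frac iN-\epsilon\Big\}\le4\exp\left(-\min\left\{\frac{N\epsilon^2}{200(1+3/\kappa)^2},\ \frac{\kappa\sqrt N\,\epsilon}{18}\right\}\right).\tag{4}$$
⋆

The proof is in Appendix B. By (4), with probability at least $1-\delta$ the coverage is at least $i/N-\epsilon_\kappa(\delta)$, where
$$\epsilon_\kappa(\delta)=\frac1{\sqrt N}\max\left\{15\Big(1+\frac3\kappa\Big)\sqrt{\ln\frac4\delta},\ \frac{18}\kappa\ln\frac4\delta\right\}.$$
For $\kappa\le1$ we have $\epsilon_\kappa(\delta)\le60\ln(4/\delta)/(\kappa\sqrt N)$. We now comment on the result.

**a. [interpretation of the margin]**
For $n=1$, the quantity $\mathbf q_j/(1-h_j)^2$ is the squared leave-one-out residual (Allen, 1974). The additional term $\kappa\sqrt{h_j}$ lets a typical covered observation remain covered while about $\kappa\sqrt N$ other covered observations are removed. The removed observations then act as a validation sample in which every member is covered. Such a sample of size $k$ resolves probabilities to order $1/k$, which explains the rate $1/(\kappa\sqrt N)$.

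The order $1/\sqrt N$ cannot be improved for these statistics. If $X=0$ and $\|Y\|$ has a continuous distribution, they are ordinary order statistics, and the coverage has the Beta$(i,N+1-i)$ distribution.

**b. [all thresholds at once, and order selection]**
A union bound over $i$ gives a lower confidence band for the whole distribution of the cost.

COROLLARY 1. *With probability at least $1-\delta$, simultaneously for all real $c$,*
$$\mathcal C(c)\ge\frac1N\#\{j:\mathbf q_j^\kappa\le c\}-\epsilon_\kappa(\delta/N).$$
⋆

Similarly, suppose that $M$ model structures are fixed in advance, and that the one with the smallest $\mathbf q^\kappa_{(i)}$ is selected. With probability at least $1-\delta$, the selected threshold has coverage at least $i/N-\epsilon_\kappa(\delta/M)$, whatever the dimensions of the structures. This is the type of guarantee that the order selection procedure proposed by CGC requires.

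**c. [the statistics of CGC]**
For scalar $Y$, a small enlargement gives the original statistics a guarantee of the same type.

COROLLARY 2. *Let $n=1$ and $0<\vartheta<1$. For all $N,d,F$ and $i$, with probability at least $1-\delta$,*
$$\mathcal C\Big(\frac{\bar{\mathbf q}_{(i)}}{1-\vartheta}\Big)\ge\frac iN-\frac{60\ln(4/\delta)}{\sqrt{\vartheta N}}.$$
⋆

The proof is in Appendix C. The error tends to zero, uniformly in $d$ and $F$, as soon as $\vartheta N\to\infty$.

**d. [necessity of the square root]**
The relative margin is of order $h_j$ in CGC for $n=1$, and of order $\sqrt{h_j}$ in (2). To compare all margins of this kind, take a nondecreasing function $\varphi:[0,1)\to[1,\infty)$ and a cut-off $\bar h\in(0,1)$. Consider the statistics equal to $\varphi(h_j)\mathbf q_j$ if $h_j\le\bar h$, and to $+\infty$ otherwise.

Call these statistics *root-$N$ valid* if for every $\delta>0$ there is a constant $C$ with the following property. For all $N,n,d,F$ and $i$, the $i$th smallest of them has coverage at least $i/N-C/\sqrt N$ with probability at least $1-\delta$.

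THEOREM 2 (**order of the margin**).

*(i) The statistics associated with $\varphi$ are root-$N$ valid for some cut-off $\bar h$ if and only if*
$$\liminf_{h\downarrow0}\frac{\varphi(h)-1}{\sqrt h}>0.$$

*(ii) For every sufficiently large $N$ there are $d$, $i$ and $F$, with $n=1$, such that*
$$\mathbb P\Big\{\mathcal C(\bar{\mathbf q}_{(i)})\le\frac iN-\frac{N^{-1/3}}{53}\Big\}\ge\frac12.$$
⋆

The proof is in Appendix D. Together with (1), part (ii) shows that the variance of $\mathcal C(\bar{\mathbf q}_{(i)})$ can be at least of order $N^{-2/3}$. For ordinary order statistics the variance is at most of order $1/N$.

**e. [vanishing of the margin]**
Fix $\kappa$ and $F$, with $\mathbb E\|X\|_F^2<\infty$ and $\mathbb E[X^TX]\succ0$. Almost surely, $S/N\to\mathbb E[X^TX]$ and $\max_j\|X_j\|_F^2/N\to0$. Hence $\max_jh_j\to0$, and the factors that multiply the $\mathbf q_j$ in (2) tend to one uniformly in $j$. No condition on $Y$ is needed.

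**f. [scope of the result]**
Bound (4) is one-sided: it controls shortfalls of the coverage, not excesses. We have not optimized its constants, and it is informative only for large samples. For instance, $\epsilon_1(0.05)\approx126/\sqrt N$. We do not claim that the dependence on $\kappa$ and $\delta$ is optimal, nor that $N^{-1/3}$ is the exact worst-case shortfall of $\bar{\mathbf q}_{(i)}$.

The statistics (2) are not uniformly smaller than those of CGC. They are larger when the leverages are small compared with $\kappa^2$. Also, because $h_j$ is a trace, for large $n$ they can be infinite where $\bar{\mathbf q}_j$ is finite.

## 3. Examples

### 3.1. A one-way layout in which small margins fail

Let $n=1$. Let $X$ be uniformly distributed on the $d$ coordinate row vectors, and let $Y=\pm1$ be a fair sign independent of $X$. Least squares averages the responses in each of the $d$ cells. The observations that agree with the majority of their cell have cost below one, and they make up noticeably more than half of the sample. A new observation has no such advantage.

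PROPOSITION 1. *Let $d\ge100$, $N\ge200d^3$ and $i=\lceil N/2+\sqrt{Nd}/10\rceil$. With probability at least $1/2$, we have $S\succ0$, $\max_jh_j\le2d/N$, and*
$$\mathcal C\left(\Big(1+\frac1{10\sqrt{Nd}}\Big)\mathbf q_{(i)}\right)\le\frac12\le\frac iN-\frac1{10}\sqrt{\frac dN}.$$
⋆

The proof is in Appendix D.

### 3.2. Gaussian regression in proportional dimension

Let $n=1$ and $Y=X\beta^\circ+w$, where $w$ and the entries of $X$ are independent standard normal variables. For $\tau\in(0,1)$, let $Q_N$ be the $\tau$-quantile of $\mathbf q$ given $D^N$.

PROPOSITION 2. *In this model, suppose that $N\to\infty$, $d/N\to\rho\in(0,1)$, $i/N\to\tau$ and $\kappa\to0$. Then, in probability,*
$$\frac{\mathbf q^\kappa_{(i)}}{Q_N}\to1,\qquad\frac{\bar{\mathbf q}_{(i)}}{Q_N}\to\begin{cases}(1-\rho)(1+5\rho),&\rho<1/7,\\+\infty,&\rho>1/7.\end{cases}$$
⋆

The proof is in Appendix E. At $\rho=0.1$, the statistic of CGC exceeds the true quantile by 35% in the limit.

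Now take $\kappa=N^{-1/4}$ and increase the index $i$ by $\lceil\sqrt{2\nu(N+1)}\rceil=O(N^{3/4})$. By (3), the resulting statistic has mean coverage at least $i/(N+1)$ for every $F$, as in (1). By (4), its coverage falls short of $i/N$ by at most order $N^{-1/4}$ with high probability. By Proposition 2, it is asymptotically exact in this model for every $\rho\in(0,1)$.

## A. Removing one observation

Write $z=(X,Y)$ and $z_j=(X_j,Y_j)$. For a set $J$ of indexes, let
$$S_J=\sum_{j\in J}K_j,\qquad\beta_J=S_J^\dagger\sum_{j\in J}X_j^TY_j.$$
Let $\mathcal Z_J$ be the set of all $z$ such that the columns of $X^T$ lie in the range of $S_J$. It contains $z_j$ for every $j\in J$. For $z\in\mathcal Z_J$, define
$$r_J(z)=Y-X\beta_J,\qquad h_J(z)=\operatorname{tr}(XS_J^\dagger X^T),\qquad B_{J,j}(z)=XS_J^\dagger X_j^T.$$
On $\mathcal Z_J$ we have $X=XS_J^\dagger S_J$. Hence every least squares solution for $J$ gives the same residual $r_J(z)$. Moreover,
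$$\sum_{j\in J}\|B_{J,j}(z)\|_F^2=\operatorname{tr}(XS_J^\dagger S_JS_J^\dagger X^T)=h_J(z).\tag{5}$$

The next lemma collects standard identities.

LEMMA 1. *Let $j\in J$, $J'=J\setminus\{j\}$ and $g=h_J(z_j)$. Let $\beta'$ be any least squares solution for $J'$, and put $e=Y_j-X_j\beta'$.*

*(i) For $z\in\mathcal Z_J$, we have $Y-X\beta'=r_J(z)+B_{J,j}(z)e$. If $g<1$, then $\|e\|\le\|r_J(z_j)\|/(1-g)$.*

*(ii) For $z\in\mathcal Z_{J'}$, we have $h_{J'}(z)\ge h_J(z)$.*

*(iii) If $g<1$, then $\mathcal Z_{J'}=\mathcal Z_J$, and on this set*
$$h_{J'}(z)\le h_J(z)+\frac{\|B_{J,j}(z)\|_F^2}{1-g}.$$
*In particular, $h_{J'}(z_j)\le g/(1-g)$.* ⋆

PROOF. Put $H=B_{J,j}(z_j)$. Then $H\succeq0$ and $\|H\|\le\|H\|_F\le\operatorname{tr}H=g$.

(i) The normal equations give $S_J(\beta'-\beta_J)=-X_j^Te$. Multiplying by $XS_J^\dagger$ proves the identity. For $z=z_j$ it reads $e=r_J(z_j)+He$, which gives the inequality.

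(ii) For $x$ in the range of a matrix $M\succeq0$, we have $x^TM^\dagger x=\sup_v(2x^Tv-v^TMv)$. Apply this to each column of $X^T$, and use $S_{J'}\preceq S_J$.

(iii) Since $K_j\preceq\|H\|S_J$, we have $(1-g)S_J\preceq S_{J'}\preceq S_J$. The two matrices therefore have the same range. The Woodbury identity on this range gives
$$S_{J'}^\dagger=S_J^\dagger+S_J^\dagger X_j^T(I-H)^{-1}X_jS_J^\dagger.$$
The first bound follows from $\|(I-H)^{-1}\|\le1/(1-g)$, and the second from $\|H\|_F\le g$. □

## B. Proof of Theorem 1

### B.1. The mean coverage

Take $N+1$ i.i.d. observations, and let $J=\{1,\dots,N+1\}$. Put $g_l=h_J(z_l)$ and
$$w_l=\frac{\|r_J(z_l)\|}{1-g_l}\ \text{ if }g_l<1,\qquad w_l=+\infty\ \text{ otherwise.}$$
For each $j$, fit the other $N$ observations and let $e_j$ be the residual of $z_j$ under this fit. By Lemma 1(i), $\|e_j\|\le w_j$.

Say that $j$ *beats* $l\ne j$ if $\|e_j\|^2$ is strictly larger than the statistic (2) of observation $l$, computed without observation $j$. Say that $j$ is *covered* if it beats fewer than $i$ indexes. Each $j$ is covered with probability $\mathbb P\{\mathbf q\le\mathbf q^\kappa_{(i)}\}$. It therefore suffices to show that at least $i-\sqrt{2\nu(N+1)}$ indexes are always covered.

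Suppose that $j$ beats $l$. Then $\|e_j\|>0$, and Lemma 1(i) and (ii) give $g_l<1$ and
$$\|r_J(z_l)\|-\|B_{J,j}(z_l)\|\,\|e_j\|<\|e_j\|\big(1-g_l-\kappa\sqrt{g_l}\big).$$
If also $w_l\ge w_j$, then $\|r_J(z_l)\|\ge(1-g_l)\|e_j\|$, and so
$$\|B_{J,j}(z_l)\|>\kappa\sqrt{g_l}.$$
By (5), for a given $l$ this last inequality holds for fewer than $\kappa^{-2}$ indexes $j$, hence for at most $\nu$.

Relabel the observations so that $w_1\le\dots\le w_{N+1}$. We have shown that there are at most $\nu(N+1)$ pairs $j<l$ in which $j$ beats $l$. An uncovered index $j\le i$ must beat at least $i-j+1$ larger indexes. If $v$ of the indexes $1,\dots,i$ are uncovered, then $v(v+1)/2\le\nu(N+1)$. Thus $v\le\sqrt{2\nu(N+1)}$, which proves (3). □

### B.2. The coverage

We may assume that $\epsilon<i/N$, since otherwise the event in (4) is empty. Set
$$a=\frac\kappa3,\qquad b=\frac a{1+a},\qquad\theta=\min\Big\{\frac{b^2\epsilon}{66},\frac a{2\sqrt N}\Big\},$$
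$$m=i-\frac{N\epsilon}3,\qquad p=\frac iN-\frac{2\epsilon}3,\qquad k=\lfloor\theta m\rfloor.$$
For $J\subseteq\{1,\dots,N\}$, define the score
$$\sigma_J(z)=\frac{\|r_J(z)\|}{1-a\sqrt{h_J(z)}}\quad\text{if }z\in\mathcal Z_J\text{ and }a\sqrt{h_J(z)}<1,$$
and $\sigma_J(z)=+\infty$ otherwise. The function $\sigma_J$ depends only on the observations in $J$, and not on their order.

For a sequence $(j_1,\dots,j_k)$ of distinct indexes, put $J_s=\{1,\dots,N\}\setminus\{j_1,\dots,j_s\}$. Call the sequence *light* if
$$F\{z:\sigma_{J_s}(z)\le\sigma_{J_s}(z_{j_s})\}\le p,\qquad s=1,\dots,k.\tag{6}$$
Let $\Lambda$ be the number of light sequences, with $\Lambda=1$ if $k=0$. We estimate $\Lambda$ in two ways.

LEMMA 2. $\mathbb E[\Lambda]\le(Np)^k$. ⋆

PROOF. There are at most $N^k$ sequences, and each has the same probability of being light. Consider the sequence $j_s=N-s+1$. The $s$th condition in (6) involves only $z_1,\dots,z_{N-s+1}$.

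Given $z_1,\dots,z_{N-s}$, this condition has probability at most $p$. Indeed, a random variable $\xi$ with distribution function $G$ satisfies $\mathbb P\{G(\xi)\le p\}\le p$, also when it has atoms or takes the value $+\infty$. Integrating out $z_N,z_{N-1},\dots$ in turn gives the bound $p^k$. □

LEMMA 3. *For every data set such that $\mathcal C(\mathbf q^\kappa_{(i)})<i/N-\epsilon$, we have $\Lambda\ge m^k/2$.* ⋆

We first deduce (4). Put $x=N\epsilon/(3m)$. Then $Np/m=1-x$, and $x<1/2$ because $i>N\epsilon$. By the two lemmas and Markov's inequality,
$$\mathbb P\Big\{\mathcal C(\mathbf q^\kappa_{(i)})<\frac iN-\epsilon\Big\}\le2(1-x)^k\le2e^{-x(\theta m-1)}\le4e^{-\theta N\epsilon/3}.$$
Substituting the value of $\theta$, with $1/b=1+3/\kappa$, gives (4).

**Proof of Lemma 3.** Fix a data set as in the statement. Its coverage is less than one, so $t^2:=\mathbf q^\kappa_{(i)}$ is finite; take $t\ge0$. Choose a set $A$ of $i$ indexes with $\mathbf q^\kappa_j\le t^2$. For $j\in A$,
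$$h_j+3a\sqrt{h_j}<1,\qquad\|r_j\|\le t\big(1-h_j-3a\sqrt{h_j}\big).\tag{7}$$
Write $\mathcal Z$, $r(z)$ and $h(z)$ for the objects of Appendix A associated with the full sample. For $J$ with $\mathcal Z_J=\mathcal Z$, call $z\in\mathcal Z$ *steady at $J$* if
$$\|r_J(z)-r(z)\|\le at\sqrt{h_J(z)}\qquad\text{and}\qquad h_J(z)\le(1+b)h(z).$$

*Step 1: consequences of steadiness.* If $z$ is steady at $J$, the triangle inequality gives
$$\sigma_J(z)\le t\ \Longrightarrow\ \|r(z)\|\le t.\tag{8}$$
Next, let $j\in A\cap J$, suppose that $z_j$ is steady at $J$, and put $J'=J\setminus\{j\}$. We claim that
$$1-h_J(z_j)\ge b,\qquad\|r_{J'}(z_j)\|\le t,\qquad\sigma_{J'}(z_j)\le t.\tag{9}$$

Write $g=h_J(z_j)$. Using $h_j\le\sqrt{h_j}$, $\sqrt{1+b}\le1+b/2$ and $b+ab=a$, we obtain
$$g+2a\sqrt g\le h_j+(b+2a+ab)\sqrt{h_j}=h_j+3a\sqrt{h_j}<1.\tag{10}$$
Hence $g<1$ and $(1+a)g<1$, which proves the first part of (9).

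By (7), steadiness and (10), we have $\|r_J(z_j)\|\le t(1-g-a\sqrt g)$. Lemma 1(i) and (iii) now give
$$\|r_{J'}(z_j)\|\le t\Big(1-\frac{a\sqrt g}{1-g}\Big),\qquad a\sqrt{h_{J'}(z_j)}\le\frac{a\sqrt g}{1-g}<1.$$
These inequalities prove the other two parts of (9).

*Step 2: a random removal process.* Start from $J_0=\{1,\dots,N\}$. For $s=0,\dots,k-1$, let
$$A_s=\{j\in A\cap J_s:\ z_j\text{ is steady at }J_s\}.$$
If $|A_s|\ge m$, draw $j_{s+1}$ uniformly from $A_s$ and put $J_{s+1}=J_s\setminus\{j_{s+1}\}$. Otherwise, put $J_{s+1}=J_s$. By (9) and Lemma 1(iii), $\mathcal Z_{J_s}=\mathcal Z$ at all times, so the process is well defined.

For the rest of the proof, $\mathsf P$ and $\mathsf E$ refer only to these draws. The symbol $\mathsf E_s$ denotes expectation given the process up to time $s$.

*Step 3: each point is likely to remain steady.* Fix $z\in\mathcal Z$, which may or may not belong to the sample. Put $R_s=r_{J_s}(z)$ and $\ell_s=h_{J_s}(z)$. By Lemma 1(ii), $\ell_s$ is nondecreasing.

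By Lemma 1 and (9), removing $j\in A_s$ changes $R_s$ by at most $t\|B_{J_s,j}(z)\|_F$ in norm. It increases $\ell_s$ by at most $\|B_{J_s,j}(z)\|_F^2/b$. Averaging over $A_s$ and using (5) gives
$$\mathsf E_s\|R_{s+1}-R_s\|^2\le\frac{t^2\ell_s}m,\qquad\mathsf E_s[\ell_{s+1}-\ell_s]\le\frac{\ell_s}{bm}.\tag{11}$$
Both bounds also hold when nothing is removed.

Since $k/m\le\theta$ and $\theta/b\le1/66$, the second bound implies
$$\mathsf E[\ell_s]\le e^{\theta/b}\ell_0\le1.05\,\ell_0\quad(s\le k),\qquad\mathsf E[\ell_k-\ell_0]\le\frac{1.05\,\theta\ell_0}b.$$
Write $R_s-R_0=V_s+M_s$, where $V_s=\sum_{u<s}\mathsf E_u[R_{u+1}-R_u]$ and $M_s$ is a martingale. The first bound in (11) and Jensen's inequality give
$$\|V_s\|\le kt\sqrt{\ell_s/m}\le\theta\sqrt N\,t\sqrt{\ell_s}\le\frac a2\,t\sqrt{\ell_s}.$$
The same bound and the orthogonality of martingale increments give
$$\mathsf E\|M_k\|^2\le1.05\,\theta t^2\ell_0.$$

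Thus $z$ can fail to be steady at one of $J_0,\dots,J_k$ only if
$$\max_{s\le k}\|M_s\|>\frac a2\,t\sqrt{\ell_0}\qquad\text{or}\qquad\ell_k-\ell_0>b\ell_0.$$
Apply Doob's inequality to the first event and Markov's inequality to the second. If the threshold in either event is zero, the corresponding moment bound shows that the event has probability zero. Since $b\le a$,
$$\mathsf P\{z\text{ is not steady at some }J_s\}\le\frac{4.2\,\theta}{a^2}+\frac{1.05\,\theta}{b^2}\le\pi,\qquad\pi:=\frac{5.25\,\theta}{b^2}.\tag{12}$$

*Step 4: the process is likely to produce a light sequence.* Let $U\subseteq\mathcal Z$ be the random set of points that are not steady at some $J_s$, and put
$$W=\frac1N\#\{j\in A:z_j\in U\}+F(U).$$
By (12), $\mathsf E[W]\le2\pi$. Hence $\mathsf P\{W\le4\pi\}\ge1/2$. Also, the choice of $\theta$ gives
$$4\pi+\frac kN\le\frac{22\,\theta}{b^2}\le\frac\epsilon3.$$

Suppose that $W\le4\pi$. Then $|A_s|\ge i-k-4\pi N\ge m$ at every step, so $k$ removals take place. By (9), $\sigma_{J_s}(z_{j_s})\le t$ for $s=1,\dots,k$. Using (8), we obtain
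$$F\{z:\sigma_{J_s}(z)\le\sigma_{J_s}(z_{j_s})\}\le F\{z\in\mathcal Z:\|r(z)\|\le t\}+F(U)\le\Big(\frac iN-\epsilon\Big)+\frac\epsilon3=p.$$
The sequence of removed indexes is therefore light.

The process thus produces a light sequence with probability at least $1/2$. It produces any given sequence of length $k$ with probability at most $m^{-k}$. Hence $\Lambda\ge m^k/2$. □

## C. Proof of Corollary 2

For $n=1$, the statistic $\bar{\mathbf q}_j$ is finite exactly when $S\succ0$ and $h_j<1/7$. In that case $X_j(S-K_j)^{-1}X_j^T=h_j/(1-h_j)$, so that
$$\bar{\mathbf q}_j=\frac{1+5h_j}{1-h_j}\,\mathbf q_j\le(1+7h_j)\,\mathbf q_j.\tag{13}$$
Take $\kappa=\sqrt\vartheta$ and $h<1/7$. Then $h+\kappa\sqrt h<1$. Apply the identity
$$(u-\kappa v)^2=(1-\kappa^2)(u^2-v^2)+(\kappa u-v)^2$$
with $u=1-h$ and $v=\sqrt h$. This gives
$$(1-h-\kappa\sqrt h)^2\ge(1-\vartheta)(1-3h+h^2)\ge(1-\vartheta)\frac{1-h}{1+5h}.$$
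The last step holds because $3h-14h^2+5h^3\ge0$. Thus $\mathbf q^\kappa_j\le\bar{\mathbf q}_j/(1-\vartheta)$ for every $j$, and Theorem 1(ii) applies. □

## D. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $N_c$ be the number of observations in cell $c$, and let $T_c$ be the sum of their responses. By Chebyshev's inequality and a union bound,
$$\frac N{2d}\le N_c\le\frac{2N}d\qquad\text{for all }c,$$
except with probability at most $4d^2/N\le0.01$. Condition on cell assignments that satisfy these bounds. Then $S\succ0$, the leverages equal $1/N_c\le2d/N$, and the $T_c$ are independent sums of fair signs.

Put $\eta=1/(20\sqrt{Nd})$. Each value of $T_c$ has probability at most $N_c^{-1/2}$, and at most $\eta N_c+1$ possible values lie in $[-\eta N_c,\eta N_c]$. Therefore
$$\mathbb P\{|T_c|\le\eta N_c\text{ for some }c\}\le\eta\sqrt{2Nd}+\sqrt{2d^3/N}\le0.18.$$
Hölder's inequality and $\mathbb E[T_c^4]\le3N_c^2$ give $\mathbb E|T_c|\ge\sqrt{N_c/3}$. Hence $\sum_c|T_c|$ has mean at least $0.4\sqrt{Nd}$ and variance at most $N$. It follows that
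$$\mathbb P\Big\{\sum_c|T_c|<0.2\sqrt{Nd}\Big\}\le\frac{25}d\le0.25.$$

With probability at least $1/2$, none of the three exceptional events occurs. The number of observations that agree with the majority of their cell is then $N/2+\frac12\sum_c|T_c|$, which is at least $i$. Each of them has cost $(1-|T_c|/N_c)^2<(1-\eta)^2$. Hence
$$(1+2\eta)\,\mathbf q_{(i)}\le(1+\eta)^2(1-\eta)^2<1.$$
In each cell, at most one of the responses $\pm1$ has cost below one. Every threshold below one therefore has coverage at most $1/2$. □

**Proof of Theorem 2.** (i) Suppose that the lower limit is positive, and choose $\kappa>0$ such that $2\kappa$ is strictly below it. As $h\downarrow0$,
$$(1-h-\kappa\sqrt h)^{-2}=1+2\kappa\sqrt h+O(h).$$
So there is $\bar h>0$ such that, on $[0,\bar h]$, we have $h+\kappa\sqrt h<1$ and the left side is at most $\varphi(h)$. The statistics with this cut-off dominate (2), and they are root-$N$ valid by Theorem 1(ii).

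Suppose instead that the lower limit is zero. Fix any $\bar h$ and any $d\ge100$. There are arbitrarily small $u\in(0,\bar h]$ with $\varphi(u)-1\le\sqrt u/(20d)$. Choose one for which $N=\lceil2d/u\rceil\ge200d^3$. Since $N\le4d/u$,
$$\varphi(u)\le1+\frac1{10\sqrt{Nd}}.$$
On the event of Proposition 1, all leverages are at most $u$. The coverage of the $i$th statistic is then at most $i/N-\sqrt d/(10\sqrt N)$. This event has probability at least $1/2$ and $d$ is arbitrary, so root-$N$ validity fails.

(ii) Let $N\ge2700^3$ and $d=\lfloor N^{1/3}/27\rfloor$. Then $d\ge100$, $d\ge N^{1/3}/28$ and $N\ge140^2d^3$. On the event of Proposition 1, relation (13) gives
$$\bar{\mathbf q}_j\le\Big(1+\frac{14d}N\Big)\mathbf q_j\le\Big(1+\frac1{10\sqrt{Nd}}\Big)\mathbf q_j\qquad\text{for all }j.$$
The coverage of $\bar{\mathbf q}_{(i)}$ is thus below $i/N$ by at least $\frac1{10}\sqrt{d/N}\ge N^{-1/3}/53$. □

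## E. Proof of Proposition 2

All limits are in probability. Let $\chi_\tau$ be the $\tau$-quantile of the $\chi_1^2$ distribution.

Given the data, $\mathbf q$ is distributed as $(1+\|\hat\beta_N-\beta^\circ\|^2)\chi_1^2$. The squared norm is distributed as a ratio $\chi^2_d/\chi^2_{N-d+1}$ of independent variables, so it tends to $\rho/(1-\rho)$. Hence $Q_N\to\chi_\tau/(1-\rho)$.

The vector $(r_1,\dots,r_N)$ has a rotation-invariant distribution, and its squared norm is $\chi^2_{N-d}$. It can therefore be represented as a standard normal vector multiplied by a scalar that tends to $\sqrt{1-\rho}$. Hence $\mathbf q_{(i)}\to(1-\rho)\chi_\tau$.

Each $h_j$ has the Beta$(d/2,(N-d)/2)$ distribution. Exponential tail bounds for chi-square variables and a union bound give $\max_j|h_j-\rho|\to0$.

By (2), $\mathbf q^\kappa_{(i)}\to\chi_\tau/(1-\rho)$. By (13), $\bar{\mathbf q}_{(i)}\to(1+5\rho)\chi_\tau$ if $\rho<1/7$. If $\rho>1/7$, all the $\bar{\mathbf q}_j$ are infinite with probability tending to one. □
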